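\documentclass[aps,pre,amsmath,amsfonts,amssymb,nofootinbib]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\s{\sigma}
\def\ve{\varepsilon}
\def\dd{{\rm d}}
\def\he{\widehat{\eta}}
\def\hG{\widehat{G}}
\def\hW{\widehat{W}}
\def\hZ{\widehat{Z}}
\def\hw{\widehat{w}}
\def\hp{\widehat{p}}
\def\hq{\widehat{q}}
\def\hPsi{\widehat{\Psi}}
\def\cH{{\cal H}}
\def\cU{{\cal U}}
\def\cC{{\cal C}}
\def\cN{{\cal N}}
\def\cK{{\cal K}}
\def\hf{h^{\rm f}}
\def\hwi{h^{\rm w}}
\def\xf{x^{\rm f}}
\def\xw{x^{\rm w}}
\def\tBP{t_{\rm BP}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{Belief propagation time and curvature of the residual entropy in the cavity recursion for decimated random $k$-sat and soft binary models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ricci-Tersenghi and Semerjian suggested that the running time of belief propagation (BP) on a partially decimated random formula is tied to the curvature of the residual entropy $\omega(\theta)$, and that it diverges at the end point of the condensation line. We prove both statements for the cavity recursion that describes BP in the thermodynamic limit. We treat random $k$-sat with $k\ge3$, and binary models whose constraints are bounded away from zero. BP is started from a replica symmetric solution of the undecimated problem, assumed to have finite fields and to be continuous in the clause density. Wherever the recursion has a unique fixed point and $0<\theta<1$, the relaxation time obeys $1+t_{\rm BP}\asymp1+\omega''(\theta)$, with locally uniform constants. Convergence is thus exponential at almost every such $\theta$, and both quantities diverge at any critical end point. No condition is imposed on the avalanches of logical implications. We also bound the number of iterations throughout the phase diagram. For soft constraints the bound is a Stieltjes transform of the curvature, and it has a matching lower bound, up to a logarithmic term, in the absence of coexistence.
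\end{abstract}

\maketitle

\section{Introduction}

A solution of a constraint satisfaction problem (CSP) can be sampled by assigning the variables one after the other, each according to its marginal law given the previous choices. On sparse random instances these marginals are estimated by belief propagation (BP), which has to be run again after each assignment. Two questions then arise: whether the iterations tend to the correct marginals, and how many of them are needed. The same questions occur for masked diffusion models, where the number of iterations is the depth of the denoiser~\cite{GDKZ,BGKM,PTS}.

Ricci-Tersenghi and Semerjian~\cite{RS}, continuing work with Montanari~\cite{MRS}, addressed the first question by a cavity recursion for formulas of clause density $\alpha$ in which a fraction $\theta$ of the variables has been fixed. For random $4$-sat they found numerically that it has a single fixed point for all $\theta$ when $\alpha<\alpha_*\approx9.05$. At larger densities two fixed points coexist in a range of $\theta$, in which the residual entropy $\omega(\theta)$ has a kink. The line of kinks ends at a critical point $(\alpha_*,\theta_*)$. The same diagram describes randomly pinned glasses~\cite{CB,FPR}.

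On the second question their simulations brought three observations. The number of iterations peaks at an intermediate $\theta$, close to the maximum of the curvature of $\omega$, and they suggested that the two quantities are related. The peak grows with $\alpha$, and they expected it to diverge at the critical point. Finally, the peak does not follow the singularities of unit clause propagation, which produces extensive avalanches as soon as $\alpha>8.05$. In that regime a positive fraction of the BP fields run off to infinity under the iterations.

Several parts of this picture have since become theorems. BP guided decimation fails on random $k$-sat above densities of order $2^k/k$~\cite{CO}, the ideal decimation process condenses at large $k$~\cite{COP}, and the predictions of~\cite{RS} for xorsat are correct~\cite{xor}. Other algorithms sample $k$-sat solutions up to the reconstruction threshold~\cite{samp1,samp2}. Less is known about the speed of BP. For xorsat and erasure codes the recursion is scalar, and its speed can be read from a curve~\cite{MMU,SW}. For pairwise Ising interactions, uniqueness and the role of the depth are studied in~\cite{ACGP,YP,Bar}. In general the recursion acts on an infinite dimensional space of distributions, and its stability is determined numerically~\cite{FPR}. We know of no earlier result relating its speed to $\omega$ in this situation.

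In this paper we prove such a relation. For random $k$-sat, and for binary models with soft constraints, the relaxation time of the recursion satisfies
\begin{equation}
C^{-1}\,(1+\omega'')\;\le\;1+\tBP\;\le\;C\,(1+\omega'')
\label{eq_main}
\end{equation}
wherever the fixed point is unique and $0<\theta<1$. The constant stays bounded near a critical end point, and we show that both sides diverge there. The clause length is any $k\ge3$, and no smallness of the density is required.

The scope of these results is as follows. They concern the cavity recursion, that is parallel BP with the thermodynamic limit taken first. As in~\cite{RS}, the recursion is built upon a replica symmetric (RS) solution of the undecimated problem. We take this solution as given, with finite fields and a continuous dependence on $\alpha$, and BP starts from it. We do not prove that the critical end point of $k$-sat exists, nor that BP guided decimation finds a solution.

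The proof trades iterations for decimated variables: if one iteration changes the messages by a small amount $a$, they are close to the fixed point at a decimation level $\theta-O(a)$. It uses the method of sub- and supersolutions~\cite{Amann}, the degradation order of coding theory~\cite{RU}, and a variant of the ``less noisy'' order, which was applied to BP in~\cite{RP}. A related quantitative comparison of channels underlies~\cite{YP}. For hard constraints we use a weight of Bhattacharyya type, as in the stability condition of LDPC codes~\cite{RU}, within a Doeblin--Fortet inequality~\cite{Hennion}. The main new estimate is that chains of logical implications are always contracting for this weight at a unique fixed point, even when unit clause propagation is critical.

Sec.~\ref{sec_def} defines the models and states the results. Sec.~\ref{sec_tools} derives a linear equation for the difference between two runs of the recursion. It is applied to soft constraints in Sec.~\ref{sec_soft} and to $k$-sat in Sec.~\ref{sec_sat}. We conclude in Sec.~\ref{sec_conc}. Two technical facts are proved in the Appendix.

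\section{Belief propagation on decimated formulas}
\label{sec_def}

\subsection{Definition of the models}

There are $N$ variables $\s_i\in\{0,1\}$ and $\alpha N$ constraints. Each constraint applies to $k$ uniformly chosen variables an independent copy of a random function $\psi:\{0,1\}^k\to[0,1]$, whose law is invariant under permutations of the arguments. We set $d=\alpha k$ and consider two families.
\begin{itemize}
\item[$\bullet$] \emph{Soft models}: $k\ge2$ and $\psi\ge\kappa$ for a constant $\kappa>0$. Examples are $k$-sat, not-all-equal sat and $k$-xorsat at any positive temperature.
\item[$\bullet$] \emph{$k$-sat}: $k\ge3$ and $\psi=1-\I(\s_j=J_j\ \forall j)$, with $J$ uniform in $\{0,1\}^k$.
\end{itemize}
The measure $\mu$ is proportional to the product of the constraints. Draw $\tau$ from $\mu$, and a set $D$ containing each variable with probability $\theta$. The residual entropy $\omega_N(\theta)$ is the mean entropy per variable of $\mu(\cdot|\tau_D)$. By the chain rule, $-\omega_N'(\theta)$ is the mean entropy of the marginal $\mu(\s_i|\tau_{D\setminus i})$ of a uniformly chosen variable.

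\subsection{The cavity recursion}

A message is a probability vector $\eta=(\eta_0,\eta_1)$. Given a Poisson number $l$ of mean $d$, independent constraints $\psi_1,\dots,\psi_l$ and input messages $\eta^{bj}$, put
\begin{equation}
W_\s=\prod_{b=1}^l\ \sum_{\s_2,\dots,\s_k}\psi_b(\s,\s_2,\dots,\s_k)\prod_{j=2}^k\eta^{bj}_{\s_j}\ ,\qquad Z=W_0+W_1\ .
\label{eq_W}
\end{equation}
An RS solution is a law $\pi_\alpha$ such that $W/Z$ has law $\pi_\alpha$ when the inputs are independent with law $\pi_\alpha$.

\medskip
\noindent\textbf{Standing assumption.} For $\alpha$ in a compact interval $A\subset(0,\infty)$, possibly a single point, we are given an RS solution $\pi_\alpha$ which is weakly continuous in $\alpha$ and under which $\eta_0\eta_1>0$ almost surely.
\medskip

For soft not-all-equal sat and xorsat the uniform message is such a solution at every density.

A \emph{state} $x$ is a law of a pair $(\eta,\he)$ with $\eta\sim\pi_\alpha$ and $\E[\he|\eta]=\eta$. The first message belongs to the original formula and the second to the decimated one. In the state $I_0$ nothing is revealed, and $\he=\eta$. In the state $I_1$ the message $\he$ is the point mass at a value drawn from $\eta$. Take independent input pairs of law $x$, and let $\hW,\hZ$ be given by (\ref{eq_W}) with the inputs $\he^{bj}$. Define the states $Ux$, $S_\theta x$ and $T_\theta x$ by
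\begin{equation}
\E_{Ux}F(\eta,\he)=\E\left[\frac{\hZ}{Z}\,F\left(\frac WZ,\frac{\hW}{\hZ}\right)\right],\qquad
S_\theta x=(1-\theta)x+\theta I_1\ ,\qquad T_\theta=S_\theta U\ .
\label{eq_U}
\end{equation}
This is the recursion of~\cite{RS}, averaged over the reference value of the root. The factor $\hZ/Z$ accounts for the broadcasting of the reference configuration, as in~\cite{MM}. Note that $UI_0=I_0$.

Let $\cH(x)$ be the mean entropy of $\he$. The entropy of the BP estimate after $\ell$ iterations is
\begin{equation}
h_\ell(\theta)=\cH(Ux_\ell)\ ,\qquad x_\ell=T_\theta^\ell I_0\ .
\end{equation}
We shall see that $T_\theta^\ell I_0$ and $T_\theta^\ell I_1$ converge to fixed points $\xf$ and $\xw$, called free and wired, and that every fixed point lies between them. We set $\hf=\cH(U\xf)=\lim h_\ell$ and $\hwi=\cH(U\xw)\le\hf$. Both are nonincreasing in $\theta$. The uniqueness region is
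\begin{equation}
\cU=\{(\alpha,\theta)\in A\times(0,1):\ \hf=\hwi\}\ ,
\end{equation}
and there we write $h$ and $x^*$ for the common values. A \emph{critical end point} is a point of $\cU$ that is a limit of points where $\hf\neq\hwi$.

The link with finite formulas is the RS hypothesis of~\cite{RS}: the marginal of $\mu$ on a neighbourhood of fixed depth converges to that of the Poisson tree with independent boundary messages of law $\pi_\alpha$. Forgetting the part of $\tau_D$ outside the neighbourhood raises the entropy of its root, and revealing the boundary lowers it. Under this hypothesis the limit points of $-\omega_N'$ therefore lie in $[\hwi,\hf]$, so that $h=-\omega'$ on $\cU$. We use the hypothesis only for this interpretation.

\subsection{Statement of the results}

On $\cU$, the difference $h_\ell-h$ is the mean relative entropy of the exact marginal on the tree with respect to its BP estimate. We define the relaxation time $\tBP\in[0,\infty]$ by
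\begin{equation}
\limsup_{\ell\to\infty}\,(h_\ell-h)^{1/\ell}=e^{-1/\tBP}\ .
\end{equation}

\begin{theorem}
\label{th_main}
Consider $k$-sat or a soft model, under the standing assumption.
\begin{enumerate}
\item[(a)] At every point of $\cU$ the functions $-\hf$ and $-\hwi$ have a common derivative in $\theta$, denoted $\omega''\in[0,\infty]$. The set of points of $\cU$ where $\omega''<\infty$ is open in $A\times(0,1)$, and $\omega''$ is locally bounded on it.
\item[(b)] Every point of $\cU$ has a neighbourhood in $\cU$ on which (\ref{eq_main}) holds with a single constant $C$.
\item[(c)] At a critical end point $\omega''=\tBP=\infty$, and both tend to infinity when this point is approached within $\cU$.
\end{enumerate}
\end{theorem}

A monotone function has a finite derivative almost everywhere. For each $\alpha$, BP thus converges exponentially fast at almost every $\theta$ such that $(\alpha,\theta)\in\cU$. Moreover $\int\omega''\dd\theta\le\ln2$. On a compact subset of $\cU$ the integral of $\tBP$ over $\theta$ is therefore bounded uniformly in $\alpha$, even if the subset contains a critical end point.

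The next two theorems hold at finite $\ell$ and also cover the coexistence region. We extend $\hf$ and $\hwi$ to negative arguments by their values at $0$. For $0<\delta<\theta$ let
\begin{equation}
\ell(\theta,\delta)=\min\{\ell:\ h_\ell(\theta)\le\hf(\theta-\delta)\}\ ,\qquad
{\cal S}(\theta,\delta)=\int_{[0,\theta-\delta)}\frac{-\dd\hf(s)}{\theta-s}\ .
\end{equation}
When the fixed point is unique and $\omega$ is smooth, ${\cal S}=\int_0^{\theta-\delta}\omega''(s)\,\dd s/(\theta-s)$.

\begin{theorem}
\label{th_soft}
For a soft model under the standing assumption there are $c,C>0$, depending only on $k$, $\kappa$ and $\max A$, such that for $0\le\theta<1$ and $\ell\ge1$,
\begin{equation}
\hwi\big(\theta-c(1-\theta)a_\ell\big)\le h_\ell(\theta)\le\hf(\theta-Ca_\ell)\ ,\qquad a_\ell=h_{\ell-1}(\theta)-h_\ell(\theta)\ .
\label{eq_lag}
\end{equation}
In consequence $\ell(\theta,\delta)\le1+\ln(\theta/\delta)+C\,{\cal S}(\theta,\delta)$. If $\hf=\hwi$ on $[0,\theta]$, one also has $\ell(\theta,\delta)\ge c(1-\theta)\,{\cal S}(\theta,\delta)$.
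\end{theorem}

In this last case the static exponents determine the dynamic ones. If $h(\theta-\delta)-h(\theta)\asymp\delta^\beta$ with $0<\beta<1$, then $h_\ell-h\asymp\ell^{-\beta/(1-\beta)}$.

\begin{theorem}
\label{th_sat}
For $k$-sat under the standing assumption there is $C$ such that, for all $\alpha\in A$, $\theta\in[0,1]$ and $\ell\ge1$,
\begin{equation}
\hf(\theta)\le h_\ell(\theta)\le\hf\big(\theta-C/\sqrt\ell\,\big)+C/\sqrt\ell\ .
\end{equation}
\end{theorem}

In particular the error due to stopping BP after $\ell$ iterations, accumulated over the whole decimation, is $\int_0^1(h_\ell-\hf)\dd\theta=O(\ell^{-1/2})$, whatever transitions are crossed.

\section{Comparison of two runs of the recursion}
\label{sec_tools}

Below $c$ and $C$ denote positive constants, uniform in $\alpha\in A$, which may change from line to line. The Appendix shows that
\begin{equation}
\sup_{\alpha\in A}\E_{\pi_\alpha}\big[(\min\eta)^{-2}\big]<\infty\ ,
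\label{eq_moment}
\end{equation}
and that $Ux$ and $T_\theta x$ are weakly continuous in $(\alpha,\theta,x)$.

\subsection{Ordering of the states}

We write $x\preceq y$ if there is a triple with $(\eta,\he)\sim x$, $(\eta,\he')\sim y$ and $\E[\he'|\eta,\he]=\he$. This relation is transitive and closed under weak limits, and $I_0\preceq x\preceq I_1$. The state $S_\theta x$ increases with $x$ and with $\theta$.

The map $U$ also preserves the order. Couple the inputs, so that $\hW'$ has conditional mean $\hW$ by multilinearity. After reweighting by $\hZ'/Z$, the triple $(W/Z,\hW/\hZ,\hW'/\hZ')$ is a coupling of the required kind.

Let $m(x)=\E[\he_0\he_1]$. For $x\preceq y$, with $\Delta=\he'_0-\he_0$, orthogonality of martingale increments and Pinsker's inequality give
\begin{equation}
m(x)-m(y)=\E\Delta^2\ ,\qquad \cH(x)-\cH(y)\ge2\,(m(x)-m(y))\ .
\label{eq_pinsker}
\end{equation}
By the first identity monotone sequences of states converge. This gives the extreme fixed points $\xf\preceq\xw$, and shows that they coincide on $\cU$. As a decreasing limit of continuous nonincreasing functions, $\hf$ is left continuous.

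\subsection{Test functions}

A \emph{test} is a pair $(u,v)$ of vectors of $\mathbb R_+^2$ with $u\ne0$ and $v_0v_1>0$. We write $|v|=\max(v_0,v_1)$ and $o=((1,1),(1,1))$. To a state we associate the function
\begin{equation}
M_x(u,v)=\E\left[\frac{\he_0\he_1}{\la\eta,u\ra\la\he,v\ra}\right].
\end{equation}
It is homogeneous of degree $-1$ in each of $u$ and $v$, and it satisfies
\begin{equation}
M_{S_\theta x}=(1-\theta)M_x\ ,\qquad m(x)=M_x(o)\ ,\qquad
\cH(x)=\int_0^1\Big[M_x\big((1,1),(1,\ve)\big)+M_x\big((1,1),(\ve,1)\big)\Big]\dd\ve\ .
\label{eq_Mbasic}
\end{equation}
We compare such functions with three weights,
\begin{equation}
V_0=\frac1{|u||v|}\ \le\ V=\frac1{|u|\sqrt{v_0v_1}}\ \le\ V_1=\frac1{|u|\min v}\ ,
\end{equation}
and we set $\|F\|=\sup|F|/V$. By (\ref{eq_Mbasic}), for $s\ge0$,
\begin{equation}
M_x-M_y\le sV\quad\Longrightarrow\quad\cH(x)-\cH(y)\le4s\ .
\label{eq_HV}
\end{equation}
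For every state one has
\begin{equation}
M_x\le CV_0\ ,\qquad M_{Ux}\ge cV_0\ .
\label{eq_Mbounds}
\end{equation}
The first bound follows from (\ref{eq_moment}). The second comes from the event $l=0$, on which both messages are uniform.

As a function of $\he_0$, the ratio $\he_0\he_1/\la\he,v\ra$ is concave. Subtracting it from its tangent at the less informed message gives, for $x\preceq y$,
\begin{equation}
(M_x-M_y)(u,v)=\E\left[\frac{v_0v_1\,\Delta^2}{\la\eta,u\ra\la\he,v\ra^2\la\he',v\ra}\right]\ge0\ .
\label{eq_bregman}
\end{equation}
Let $\cC_\ve$ be the set of tests with $\min u\ge\ve|u|$ and $\min v\ge\ve|v|$. On this set all the differences are comparable:
\begin{equation}
\ve\,(m(x)-m(y))\,V_0\le M_x-M_y\le\ve^{-4}(m(x)-m(y))\,V_0\qquad\text{on }\cC_\ve\ ,\quad x\preceq y\ .
\label{eq_harnack}
\end{equation}

\subsection{A linear equation for the differences}

Let $x,y$ be two states, not necessarily ordered. Draw $s$ uniformly in $[0,1]$ and let $z=(1-s)x+sy$. Given $s$, draw independently a pair $(w,\hw)$ from $Uz$, a constraint $\psi$, and pairs $(\eta^j,\he^j)_{3\le j\le k}$ from $z$. Define the $2\times2$ matrices
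\begin{equation}
\Psi_{\s\s'}=\sum_{\s_3,\dots,\s_k}\psi(\s,\s',\s_3,\dots,\s_k)\prod_{j=3}^k\eta^j_{\s_j}\ ,\qquad G_{\s\s'}=w_\s\Psi_{\s\s'}\ ,
\end{equation}
and define $\hPsi,\hG$ in the same way from $\he^j,\hw$. For a row vector $v$ and $v'=v\hG$, let
\begin{equation}
b(v,\hG)=\frac{v_0v_1(\det\hG)^2}{v'_0v'_1}\ ,\qquad
(K_{x,y}F)(u,v)=d(k-1)\,\E\big[b(v,\hG)\,F(uG,v\hG)\big]\ .
\label{eq_K}
\end{equation}
Terms with $\det\hG=0$ are set to zero. The operator $K_{x,y}$ is positive.

\begin{lemma}
\label{lem_K}
One has $M_{Ux}-M_{Uy}=K_{x,y}(M_x-M_y)$. Moreover $K_{x,y}F\le CF$ for $F=V_0,V,V_1$.
\end{lemma}

\noindent\emph{Proof.} We begin with the bounds. The columns of $\hG$ are nonnegative and have sums at most one. This implies $v_0v_1|\det\hG|\le v_0'v_1'$ and $|v||\det\hG|\le|v'|\le|v|$. Hence $b\le|\det\hG|$, and
\begin{equation}
b\,\frac{|v|}{|v'|}\le1\ ,\qquad b\,\sqrt{\frac{v_0v_1}{v_0'v_1'}}\le\sqrt{|\det\hG|}\le1\ ,\qquad b\,\frac{\min v}{\min v'}\le1\ .
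\label{eq_weights}
\end{equation}
Also $|uG|\ge|u|\,g(G)$, where $g(G)=\min_\s\max_{\s'}G_{\s\s'}$. One has $g(G)=\min w$ for $k$-sat and $g(G)\ge\kappa\min w$ for soft models. The bounds now follow from (\ref{eq_moment}).

For the identity, the normalizations cancel in (\ref{eq_U}), so that
\begin{equation}
M_{Uz}(u,v)=\E\left[\frac{\hW_0\hW_1}{\la W,u\ra\la\hW,v\ra}\right].
\end{equation}
Given $l$, this is multilinear in the laws of the inputs. Its derivative in $s$ is a sum over the inputs, in which the selected one is integrated against $y-x$. By the Poisson law and the permutation symmetry, this sum is $d(k-1)$ times the contribution of one input $(\eta,\he)$ of one additional constraint. The integrand has degree $-1$ in $W$ and $+1$ in $\hW$, so the other constraints may be replaced by a pair $(w,\hw)\sim Uz$. Then $W=G\eta$ and $\hW=\hG\he$.

If $\det\hG\neq0$, the quadratic form $\hW_0\hW_1-b\,\he_0\he_1$ vanishes at $\he=(v_1',-v_0')$, where $\hW=(v_1,-v_0)\det\hG$. It is therefore divisible by $\la\he,v'\ra$, and
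\begin{equation}
\frac{\hW_0\hW_1}{\la\hW,v\ra}=b(v,\hG)\,\frac{\he_0\he_1}{\la\he,v'\ra}+\text{a linear function of }\he\ .
\end{equation}
If $\det\hG=0$ the left side is itself linear. The linear term has the same mean given $\eta$ under $x$ and under $y$, and it drops out. Integrating over $s$ gives the identity. The sum over $l$ converges absolutely by the bound on $K_{x,y}V_0$. \hfill$\square$
\medskip

The coefficient satisfies $b(v,\hG\hG')=b(v,\hG)\,b(v\hG,\hG')$. A product of $L$ operators $K_{x,y}$ thus has the form (\ref{eq_K}), with prefactor $(d(k-1))^L$ and with products $G=G^1\cdots G^L$, $\hG=\hG^1\cdots\hG^L$ of independent pairs. The inequalities (\ref{eq_weights}) hold for these products, and $g(G)\ge\prod_rg(G^r)$. By (\ref{eq_moment}), $1/g(G)$ is uniformly integrable at fixed $L$.

\section{Application to soft constraints}
\label{sec_soft}

In this section we prove Theorem~\ref{th_soft}. For a soft model the test $(uG,v\hG)$ in (\ref{eq_K}) always belongs to $\cC_\kappa$. Lemma~\ref{lem_K} thus gives a comparison principle:
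\begin{equation}
M_x\ge M_y\ \text{on }\cC_\kappa\quad\Longrightarrow\quad M_{Ux}\ge M_{Uy}\ \text{everywhere, and hence}\ \cH(Ux)\ge\cH(Uy)\ .
\label{eq_compare}
\end{equation}

\subsection{One iteration as a change of $\theta$}

Let $y=Ux_{\ell-1}$ and $y'=Ux_\ell=US_\theta y$, so that $a_\ell=\cH(y)-\cH(y')$. We first compare $a_\ell$ with $m(y)-m(y')$. Write $K=K_{x_{\ell-1},x_\ell}$ and $\gamma=d(k-1)\E(\det\hPsi)^2$. Since $\min v'\ge\kappa\la\hw,v\ra$ and $|v|v_0v_1\hw_0^2\hw_1^2\le\la\hw,v\ra^3$, one has $KV_0\le C\gamma V_0$. The event that $w$ and $\hw$ are uniform gives $KV_0(o)\ge c\gamma$.

By Lemma~\ref{lem_K} and (\ref{eq_harnack}), $M_y-M_{y'}$ lies within constant factors of $(m(x_{\ell-1})-m(x_\ell))KV_0$. Therefore $M_y-M_{y'}\le C(m(y)-m(y'))V_0$ at all tests. Together with (\ref{eq_pinsker}) and (\ref{eq_HV}) this shows $a_\ell\asymp m(y)-m(y')$. Using (\ref{eq_harnack}) again, and (\ref{eq_Mbounds}), we obtain constants $c,C$ such that
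\begin{equation}
(1-Ca_\ell)M_y\le M_{y'}\le(1-ca_\ell)M_y\qquad\text{on }\cC_\kappa\ .
\label{eq_step}
\end{equation}

Let $\theta'=\theta-Ca_\ell$. If $\theta'\le0$ the upper bound of (\ref{eq_lag}) is just $h_\ell\le h_0=\hf(0)$. Otherwise $(1-\theta')(1-Ca_\ell)\ge1-\theta$. If a state $z$ satisfies $M_z\ge M_{y'}$, then on $\cC_\kappa$
\begin{equation}
M_{S_{\theta'}z}\ge(1-\theta')(1-Ca_\ell)M_y\ge M_{S_\theta y}\ ,
\end{equation}
and (\ref{eq_compare}) gives $M_{US_{\theta'}z}\ge M_{y'}$. Iterating from $z=I_0$ yields $\hf(\theta')\ge\cH(y')=h_\ell$.

For the lower bound let $\theta''=\max(0,\theta-c(1-\theta)a_\ell)$, so that $(1-\theta'')(1-ca_\ell)\le1-\theta$. In the same way the inequality $M_z\le M_{y'}$ is preserved by $US_{\theta''}$. It holds for $z=I_1$, whose function $M$ vanishes. Hence $\hwi(\theta'')\le h_\ell$, and (\ref{eq_lag}) is proved.

\subsection{Counting the iterations}

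For an entropy level $\xi\in(\hf(\theta-\delta),h_0]$ define the lag $\lambda(\xi)=\theta-\sup\{s:\hf(s)\ge\xi\}$. It is nondecreasing, takes values in $[\delta,\theta]$, and ${\cal S}(\theta,\delta)=\int\dd\xi/\lambda(\xi)$.

For $1\le\ell<\ell(\theta,\delta)$ the upper bound of (\ref{eq_lag}) says that $\lambda_\ell=\lambda(h_\ell)\le Ca_\ell$. Thus
\begin{equation}
C\int_{h_\ell}^{h_{\ell-1}}\frac{\dd\xi}{\lambda(\xi)}\ \ge\ \frac{\lambda_\ell}{\lambda_{\ell-1}}\ \ge\ 1-\ln\frac{\lambda_{\ell-1}}{\lambda_\ell}\ .
\end{equation}
Summing over $\ell$ gives the upper bound on $\ell(\theta,\delta)$.

If $\hf=\hwi$ on $[0,\theta]$, the lower bound of (\ref{eq_lag}) gives $\lambda(\xi)\ge c(1-\theta)a_\ell$ for all $\xi>h_\ell$. Each iteration then covers at most $1/(c(1-\theta))$ of the integral ${\cal S}$. This completes the proof of Theorem~\ref{th_soft}.

\section{Application to the SAT ensemble}
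\label{sec_sat}

With hard constraints the tests generated by (\ref{eq_K}) leave every $\cC_\ve$, and (\ref{eq_step}) has no analogue that is uniform over them. A very unbalanced $v$ probes very large fields, and these can keep moving after the entropy has settled. We first cut them off at a well chosen scale. We then control them near a unique fixed point.

\subsection{A bound valid in the whole phase diagram}

We prove Theorem~\ref{th_sat}. In this subsection tests are normalized by $|u|=|v|=1$. For $0<\ve\le1$ let $\Phi_x(\ve)$ be the sum of $M_x(u,v)$ over the four choices $u\in\{(1,0),(0,1)\}$, $v\in\{(1,\ve),(\ve,1)\}$. It lies in $[0,C]$, and it decreases with $\ve$ and with $x$. For $x\preceq y$, Eq.~(\ref{eq_bregman}) shows that $M_x-M_y\le2(\Phi_x-\Phi_y)(\ve)$ at every test with $\ve\le\min v\le2\ve$.

Fix $\delta\in(0,1]$ and $n_0=\lceil1/\delta\rceil$. The sum $\sum_{j=0}^{2n_0}\Phi_{x_\ell}(2^{-j})$ decreases with $\ell$ and is at most $Cn_0$. At some step $\ell\le C\delta^{-2}$ it therefore drops by at most $\delta$. For this state $x=x_\ell$,
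\begin{equation}
M_{T_\theta x}\ge M_x-2\delta\qquad\text{when }\min v\ge2^{-2n_0}\ .
\label{eq_time}
\end{equation}

We now choose the cutoff. By telescoping,
\begin{equation}
\sum_{n=n_0}^{2n_0}\ \sum_{j\ge1}2^{-j}\big[\Phi_x(2^{-n-j})-\Phi_x(2^{-n})\big]\le C\sum_{j\ge1}j2^{-j}\ .
\end{equation}
For some $n$ the inner sum is thus at most $C\delta$. With $\ve_*=2^{-n}\le\delta$, it follows that $\Phi_x(\ve)-\Phi_x(\ve_*)\le C\delta\ve_*/\ve$ for all $\ve\le\ve_*$. Let $\bar v$ be $v$ with its smaller entry raised to $\ve_*$ if it is below that value. Then
\begin{equation}
0\le M_x(u,v)-M_x(u,\bar v)\le C\delta\ve_*V_1(u,v)\ .
\label{eq_scale}
\end{equation}

Suppose that a state $z$ satisfies $M_z(u,v)\ge M_x(u,\bar v)$ at all tests, as $I_0$ does. By (\ref{eq_scale}) and Lemma~\ref{lem_K}, $M_{Ux}-M_{Uz}\le C\delta\ve_*V_1$. Evaluating this at $\bar v$ gives
\begin{equation}
M_{Uz}(u,v)\ge M_{Uz}(u,\bar v)\ge M_{Ux}(u,\bar v)-C\delta\ .
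\label{eq_cut}
\end{equation}
For $\theta'\le\theta$ we use $M_{T_{\theta'}z}=(1-\theta)M_{Uz}+(\theta-\theta')M_{Uz}$, together with (\ref{eq_Mbounds}) and (\ref{eq_time}), to get
\begin{equation}
M_{T_{\theta'}z}(u,v)\ge M_x(u,\bar v)-C\delta+c(\theta-\theta')\ .
\end{equation}
With $\theta'=\theta-C'\delta$ and $C'$ large, the assumed inequality is preserved by $T_{\theta'}$. Hence (\ref{eq_cut}) holds for all the iterates $z=T_{\theta'}^iI_0$.

Integrate (\ref{eq_cut}) as in (\ref{eq_Mbasic}). The range $\ve<\ve_*$ contributes at most $2\delta$, and we find $h_\ell(\theta)\le\hf(\theta')+C\delta$. If $\theta'<0$ this inequality is trivial. Since $h_\ell$ decreases with $\ell$, it holds for every $\ell\ge C\delta^{-2}$, which is Theorem~\ref{th_sat}.

\subsection{Chains of logical implications}

This subsection and the next two apply to both families of models. Fix $P_0=(\alpha_0,\theta_0)\in\cU$. For large $n$ consider the parameters with $|\alpha-\alpha_0|<1/n$ and $|\theta-\theta_0|<1/n$. Let $\cN_n$ be the class of the states, at such a density $\alpha$, that satisfy
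\begin{equation}
T^n_{\theta_0-1/n}I_0\ \preceq\ x\ \preceq\ T^n_{\theta_0+1/n}I_1\ .
\end{equation}
For these parameters $\cN_n$ is invariant under $T_\theta$. It contains $\xf$, $\xw$, and all the $x_\ell$ with $\ell\ge n$.

Any sequence of states taken in $\cN_n$, $n\to\infty$, converges weakly to $x^*(P_0)$. Indeed these states also lie between the $j$th iterates, for any fixed $j$. By continuity those iterates converge to their values at $P_0$, whose gap in $m$ is small for large $j$, and (\ref{eq_pinsker}) applies.

\begin{lemma}
\label{lem_tail}
There are $L$, $n$ and $\ve>0$ such that, for all parameters as above, every product $\cK$ of $L$ operators $(1-\theta)K_{x,y}$ with states in $\cN_n$ satisfies
\begin{equation}
\cK\big(V\,\I(\,\cdot\notin\cC_\ve)\big)\le V/4\ .
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Let $B=(1-\theta)d(k-1)$. If all entries of $G$ and $\hG$ exceed $\ve$, the test $(uG,v\hG)$ lies in $\cC_\ve$. By (\ref{eq_weights}) the left side is thus at most $V$ times
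\begin{equation}
B^L\,\E\left[\frac{\sqrt{|\det\hG|}}{g(G)}\ \I\big(\min G\le\ve\ \text{or}\ \min\hG\le\ve\big)\right].
\end{equation}
Let $n\to\infty$ and then $\ve\to0$. The event is closed, $1/g(G)$ is uniformly integrable, and $\min G>0$ almost surely. The upper limit is therefore at most
\begin{equation}
\Gamma_L=B^L\,\E\left[\frac{\sqrt{|\det\hG|}}{g(G)}\ \I(\min\hG=0)\right],
\end{equation}
computed at $P_0$ with all states equal to $x^*$. It is enough to prove $\Gamma_L\to0$. For soft models $\Gamma_L=0$, because an invertible $\hG$ has positive entries. We turn to $k$-sat, and write $\theta$ for $\theta_0$.

\emph{(i) Reduction to a chain.} The matrix $\Psi^r$ has three entries equal to $1$. The fourth, in a uniformly random position, is $1-p^r$, where $p^r=\prod_{j\ge3}\eta^j_{J_j}$. The same holds for $\hPsi^r$ with $\hp^r$. An invertible product $\hG$ has a zero entry only if every $\hp^r=1$ and the variable shared by two consecutive clauses appears in them with opposite signs. This describes a chain of implications, and the condition on the signs has probability $2^{1-L}$.

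Every state $Uz$ is invariant under the exchange of $0$ and $1$. We may thus relabel the values along the chain so that the special entry of each $\Psi^r$ is in position $(1,0)$. Then $\hG$ is upper triangular, with diagonal entries $\prod_r\hw^r_0$ and $\prod_r\hw^r_1$. Define
\begin{equation}
Z_L=G_{01}+G_{11}=\sum_{\s_1,\dots,\s_L}\ \prod_{r=1}^Lw^r_{\s_r}\prod_{r=1}^{L-1}\Psi^r_{\s_r\s_{r+1}}\ ,\qquad
Y_L(f)=\left(\frac B2\right)^L\E\left[\frac1{Z_L}\prod_{r=1}^Lf(\hw^r)\,\I(\hp^r=1)\right].
\end{equation}
We use the functions $f_0(w)=w_0\I(w_1>0)$, $f_1(w)=w_1\I(w_0>0)$ and $f_*=\sqrt{f_0f_1}$.

One has $g(G)\ge(1-p^1)(\min w^1)Z'$, where $Z'$ is the sum $Z_{L-1}$ for the factors $2,\dots,L$. As $k\ge3$, $1-p^1\ge\min\eta^3$, and (\ref{eq_moment}) gives
\begin{equation}
\Gamma_L\le C\,Y_{L-1}(f_*)\ .
\label{eq_GY}
\end{equation}
Reversing the chain and exchanging $0$ with $1$ leaves $Z_L$ invariant, so that $Y_L(f_1)=Y_L(f_0)$.

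\emph{(ii) The implications are at most critical.} We claim that $Y_L(f_0)\le1$. Take $\theta'>\theta$, $y=\xw(\theta')$ and $\bar K=(1-\theta)K_{x^*,y}$. The nonnegative function $F=M_{x^*}-M_y$ satisfies
\begin{equation}
F=\bar KF+(\theta'-\theta)M_{Uy}\ .
\label{eq_response}
\end{equation}
Hence $c(\theta'-\theta)\bar K^LV_0\le\bar K^LF\le F\le CV_0$ for every $L$.

Evaluate this at $u=(1,1)$ and $v=(\ve,1)$. Keep only the chains in which the value $1$ of the root starts the implications; their signs have probability $2^{-L}$. On such a chain $|uG|=Z_L$, and $b(v,\hG)/|v\hG|\to\prod_rf_0(\hw^r)$ as $\ve\to0$. Let $\bar Y_L$ be the quantity $Y_L(f_0)$ computed with the matrices of $\bar K$. By Fatou's lemma, $\bar Y_L\le C/(\theta'-\theta)$ for all $L$.

Removing a clause from a chain increases $Z_L$, so $\bar Y_{L+L'}\ge\bar Y_L\bar Y_{L'}$. A bounded sequence with this property satisfies $\bar Y_L\le1$.

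It remains to let $\theta'\downarrow\theta$. In the coupling of $x^*\preceq y$, a point mass $\he$ forces $\he'=\he$. We thus only decrease $\bar Y_L$ by drawing the pairs $(p^r,\hp^r)$ with inputs from $x^*$. The law of $(w^r,\hw^r)$ tends to $Ux^*$, and the integrand is nonnegative and lower semicontinuous in these variables. The claim follows.

\emph{(iii) Soft side clauses make the inequality strict.} By homogeneity we may replace $(w^r,\hw^r)$ in $Y_L$ by the unnormalized products $(W^r,\hW^r)$ of (\ref{eq_W}), without the reweighting. Since $x^*=S_\theta Ux^*$, each input comes with probability $e^{-d}$ from a variable with no further clause. Then $\eta$ is uniform, and $\he$ is a point mass with probability $\theta$ and uniform otherwise. Call a clause of $W^r$ \emph{simple} if all its inputs are of this kind. The number $n_r$ of simple clauses is Poisson with mean $d'=de^{-d(k-1)}$, independently of the other clauses.

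A simple clause multiplies $\hW^r$ componentwise by $(1,1-\hq)$ or $(1-\hq,1)$, according to its sign. The variables $\hq$ are independent, have mean $2^{1-k}$, and do not enter $Z_L$. Each takes both values $0$ and $2^{1-k}$ with positive probability, because $0<\theta<1$. The Cauchy--Schwarz inequality is therefore strict:
\begin{equation}
\zeta=\frac{\E\sqrt{1-\hq}}{\sqrt{\P(\hq<1)\,\E(1-\hq)}}<1\ .
\end{equation}
The functions $f_0,f_1$ are multiplicative under componentwise products. Average over the variables $\hq$ first, and apply Cauchy--Schwarz to the remaining average. This gives
\begin{equation}
Y_L(f_*)^2\le Y_L(f_1)\,Y_L(f_0)\ \widetilde\E\big[\zeta^{2(n_1+\dots+n_L)}\big]\ ,
\end{equation}
where $\widetilde\E$ refers to the law tilted by the integrand of $Y_L(f_0)$.

Adding one simple clause at position $r$ decreases $Z_L$. It multiplies the mean of the numerator by $\P(\hq<1)$ or $\E(1-\hq)$, and both are at least $1/2$. Under the tilted law, given everything except the simple clauses at $r$, the event $n_r=1$ is thus at least $d'/2$ times as likely as $n_r=0$. Successive conditioning gives $\widetilde\E[\zeta^{2\sum n_r}]\le(1-c)^L$. With (ii) and (\ref{eq_GY}) we conclude that $\Gamma_L\to0$. \hfill$\square$
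\medskip

From now on $L,n,\ve$ are those of Lemma~\ref{lem_tail}, $\cC=\cC_\ve$, and the constants may depend on $P_0$. We record three consequences, valid for states in $\cN_n$ and parameters within $1/n$ of $P_0$. First, for $s,s'\ge0$, Lemmas~\ref{lem_K} and~\ref{lem_tail} give
\begin{equation}
M_x-M_y\le sV\ \text{everywhere and}\ \le s'V_0\ \text{on }\cC
\quad\Longrightarrow\quad M_{T_\theta^Lx}-M_{T_\theta^Ly}\le\frac s4V+Cs'V_0\ .
\label{eq_A}
\end{equation}
Second, combining this with (\ref{eq_harnack}), for $x\preceq y$,
\begin{equation}
\|M_{T_\theta^Lx}-M_{T_\theta^Ly}\|\le\tfrac14\|M_x-M_y\|+C\,(m(x)-m(y))\ .
\label{eq_DF}
\end{equation}
Third, $M_{T_{\theta'}z}-M_{T_\theta z}=(\theta-\theta')M_{Uz}$. Changing the parameter in one of the $L$ steps at a time, we obtain for $\theta'\le\theta$
\begin{equation}
c_0(\theta-\theta')V_0\le M_{T_{\theta'}^Lz}-M_{T_\theta^Lz}\le C_0(\theta-\theta')V_0\ .
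\label{eq_B}
\end{equation}

\subsection{The curvature and the critical end point}

We prove parts (a) and (c) of Theorem~\ref{th_main}. At a point of $\cU$ let
\begin{equation}
K_*=(1-\theta)K_{x^*,x^*}\ ,\qquad R_r=(K_*^rV_0)(o)\ ,\qquad R=\sum_{r\ge0}R_r\ .
\end{equation}
Consider the value at $o$ of a product of $r$ kernels applied to $V_0$ or $V$. It is weakly continuous in the states and parameters, because the integrand is continuous and uniformly integrable. Continuity at $\det\hG=0$ follows from the middle bound in (\ref{eq_weights}). In particular each $R_r$ is continuous on $\cU$, and $R$ is lower semicontinuous.

Let $\theta'\to\theta$, and let $y$ be $\xf(\theta')$ or $\xw(\theta')$. It is ordered with respect to $x^*$ and converges to it. The function $F=|M_{x^*}-M_y|$ satisfies (\ref{eq_response}) with $|\theta'-\theta|$ in place of $\theta'-\theta$. Iterating gives $F(o)\ge c|\theta'-\theta|\sum_r(\bar K^rV_0)(o)$. Since $\cH(y)=(1-\theta')\cH(Uy)$, we deduce from (\ref{eq_pinsker}) and Fatou's lemma that
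\begin{equation}
\liminf_{\theta'\to\theta}\frac{|\cH(Uy)-h(\theta)|}{|\theta'-\theta|}\ge cR-1\ .
\label{eq_lowerR}
\end{equation}
If $R=\infty$, the derivative $\omega''$ therefore exists and is infinite.

Suppose now that $R(P_0)<\infty$. Lemma~\ref{lem_tail} gives $K_*^LV\le V/4+CV_0$. The numbers $\nu_i=(K_*^{iL}V)(o)$ thus obey $\nu_{i+1}\le\nu_i/4+CR_{iL}$, and they tend to zero. For $x\preceq y$ in $\cN_{n'}$ let $F_i=M_{T_\theta^{iL}x}-M_{T_\theta^{iL}y}$. By the continuity just noted, $F_i(o)\le(\nu_i+o(1))\|F_0\|$ as $n'\to\infty$ at fixed $i$. Iterating (\ref{eq_DF}), we get
\begin{equation}
\|F_j\|\le\Big(4^{-j}+C\sum_{i<j}4^{i+1-j}\nu_i+o(1)\Big)\|F_0\|\le\tfrac12\|F_0\|\ ,
\label{eq_contract}
\end{equation}
once $j$ and then $n'$ are chosen large.

Applied to $\xf\preceq\xw$, this contraction shows that a whole neighbourhood of $P_0$ lies in $\cU$. Apply it next to the fixed points at two values $\theta,\theta'$ in this neighbourhood, and use the upper bound of (\ref{eq_B}) for $jL$ steps. The result is
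\begin{equation}
\|M_{x^*(\theta')}-M_{x^*(\theta)}\|\le C|\theta'-\theta|\ .
\end{equation}
By (\ref{eq_HV}), $h$ is uniformly Lipschitz in $\theta$ near $P_0$. Furthermore, for every $i$,
\begin{equation}
\big|\cH(x^*(\theta'))-\cH(T_{\theta'}^{ijL}x^*(\theta))\big|\le C2^{-i}|\theta'-\theta|\ .
\end{equation}
The second term on the left is differentiable in $\theta'$. Given the tree of depth $ijL$ it is a polynomial, with derivative bounded by $\ln2$ times the number of variables, and that number has a finite mean. The upper and lower derivatives of $\cH(x^*(\theta))=(1-\theta)h(\theta)$ thus differ by at most $C2^{-i}$, for every $i$. So $\omega''$ exists and is finite, and (a) is proved.

A critical end point has no neighbourhood inside $\cU$, so $R=\infty$ there. By lower semicontinuity and (\ref{eq_lowerR}), $\omega''$ tends to infinity at that point. The corresponding statement on $\tBP$ will follow from (b), which gives (c).

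\subsection{The relaxation time}

It remains to prove (b). Let $(\alpha,\theta)\in\cU$ be within $1/n$ of $P_0$. The constants below do not depend on this point, although the meaning of ``large $j$'' does. Put
\begin{equation}
e_j=m(x_{jL})-m(x^*)\ ,\qquad s_j=\|M_{x_{jL}}-M_{x_{(j+1)L}}\|\ ,\qquad Q_j=\sum_{i\ge j}s_i\ .
\end{equation}
For large $j$, Eq.~(\ref{eq_DF}) gives $s_{j+1}\le s_j/4+C(e_j-e_{j+1})$. Hence $Q_j$ is finite and
\begin{equation}
Q_{j+1}\le Q_j/4+Ce_j\ .
\label{eq_Q}
\end{equation}
We shall use that $\cH(x_{\ell+1})-\cH(x^*)=(1-\theta)(h_\ell-h)$.

\subsubsection{Upper bound}

Assume $\omega''<\infty$. For large $j$ set $x=x_{jL}$, $s=s_j$, $\theta'=\theta-C's$ and $z_i=T_{\theta'}^{iL}x$. All these states are in $\cN_n$. We claim that $M_x-M_{z_i}\le2sV$ for all $i$. This is clear for $i=0$. If it holds for $z=z_i$, then by (\ref{eq_A}) and (\ref{eq_B})
\begin{eqnarray}
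M_x-M_{z_{i+1}}&=&(M_x-M_{T_\theta^Lx})+(M_{T_\theta^Lx}-M_{T_\theta^Lz})-(M_{T_{\theta'}^Lz}-M_{T_\theta^Lz})\nonumber\\
&\le&sV+\frac s2V+CsV_0-c_0C'sV_0\ ,
\end{eqnarray}
and this is at most $2sV$ for a large enough constant $C'$.

Since $z_i\succeq T_{\theta'}^{iL}I_0$, Eq.~(\ref{eq_HV}) yields $\cH(x)\le\cH(\xf(\theta'))+8s$. By (\ref{eq_pinsker}) and part (a), for large $j$,
\begin{equation}
2e_j\le\cH(x_{jL})-\cH(x^*)\le C(1+\omega'')\,s_j\ .
\label{eq_es}
\end{equation}
Insert this in (\ref{eq_Q}), with $s_j=Q_j-Q_{j+1}$. Writing $X=C(1+\omega'')$, we obtain
\begin{equation}
Q_{j+1}\le\left(1-\frac3{4(1+X)}\right)Q_j\ .
\end{equation}
By (\ref{eq_es}) the entropy error decays at least as fast as $Q_j$. Therefore $\tBP\le\frac43L(1+X)$.

\subsubsection{Lower bound}

For large $j$ set $x=x_{jL}$, $a=e_j-e_{j+1}$, $\delta=c'a$ and $z_i=T_{\theta-\delta}^{iL}x$. We claim that $M_{z_i}-M_x$ is at most $2C_0\delta V$ everywhere, and nonpositive on $\cC$. If this holds for $i$, then (\ref{eq_A}) with $s'=0$ and (\ref{eq_B}) give
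\begin{equation}
M_{z_{i+1}}-M_x\le C_0\delta V_0+\tfrac12C_0\delta V-(M_x-M_{T_\theta^Lx})\ .
\end{equation}
The last bracket is nonnegative, and on $\cC$ it is at least $\ve aV_0$ by (\ref{eq_harnack}). Since $V\le\ve^{-1/2}V_0$ on $\cC$, the claim follows for a small enough constant $c'$.

Let $y=\xw(\theta-\delta)$. Evaluating the claim at $o$ and using $z_i\preceq T_{\theta-\delta}^{iL}I_1$, we find $m(y)\le m(x)$. On the other hand, (\ref{eq_DF}) and (\ref{eq_B}) applied to the fixed points $y\preceq x^*$ give $\|M_y-M_{x^*}\|\le C(m(y)-m(x^*)+\delta)$. With (\ref{eq_HV}) it follows that
\begin{equation}
(1-\theta)\big(\hwi(\theta-\delta)-h(\theta)\big)\le\cH(y)-\cH(x^*)\le C(e_j+\delta)\ .
\end{equation}
Take any finite $\chi<\omega''$. For large $j$ the left side is at least $(1-\theta)\chi\delta$. Hence
\begin{equation}
e_j\ge X'(e_j-e_{j+1})\ ,\qquad X'=c\chi-C\ .
\end{equation}
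If $X'>1$ and the $e_j$ are positive, they decay no faster than $(1-1/X')^j$. By (\ref{eq_pinsker}) the same is true of the entropy error, so $\tBP\ge L(X'-1)$. Letting $\chi\uparrow\omega''$ gives the lower bound in (\ref{eq_main}).

We finally check that $e_j>0$. Suppose first that $\psi$ is almost surely a product of one-variable functions. Then all the kernels vanish, $\omega''=0$, and the lower bound is trivial. In every other case $\det\hPsi\ne0$ with positive probability when the remaining $k-2$ inputs are point masses. Because $\theta>0$, each $K_{x_\ell,x_{\ell+1}}$ then maps strictly positive functions to strictly positive ones. As $M_{x_0}-M_{x_1}=\theta M_{I_0}>0$, the sequence $m(x_\ell)$ is strictly decreasing. This completes the proof of Theorem~\ref{th_main}.

\section{Conclusions}
\label{sec_conc}

Within the RS cavity recursion, the relaxation time of BP at a unique fixed point is determined, up to constants, by the curvature of the residual entropy. Both diverge at a critical end point. This confirms for the recursion the two suggestions of~\cite{RS} about running times.

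Lemma~\ref{lem_tail} explains why the lines of unit clause propagation play no part in this relation. At the fixed point the chains of implications can at most be critical. The weight with which they transmit an error of BP is exponentially smaller than their number, because of the soft clauses attached along them. They cannot by themselves slow down the convergence of the marginals.

Several questions remain open. We have not determined the exponent of the divergence, and we have not treated larger alphabets or BP started from arbitrary messages. Above all, the success of BP guided decimation up to $\alpha_*$ is still a conjecture. Exponential convergence on the tree suggests that $O(\ln N)$ iterations per step are enough, but a proof would have to follow BP beyond the depth at which the formula is a tree.

\appendix

\section{Moments of the RS fields and continuity of the recursion}

\subsection{Proof of Eq.~(\ref{eq_moment})}

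Let $H=|\ln(\eta_0/\eta_1)|$, so that $1/\min\eta=1+e^H$. We show that all exponential moments of $H$ are bounded uniformly on $A$. For a soft model this follows from $H\le l\ln(1/\kappa)$, with bounds that depend only on $\kappa$ and $k\max A$.

For $k$-sat, a clause contributes to $H$ at most $-\ln(1-\prod_j\eta^j_{J_j})$. Since $k\ge3$, this is at most $\ln2+\min(H',H'')$, where $H',H''$ are independent copies of $H$. Put $E(t)=\E e^{\lambda\min(H,t)}$. The formula for a Poisson sum gives, for any $t_0$,
\begin{equation}
\ln E(t)\le d\left(2^\lambda\,\E e^{\lambda\min(H',H'',t)}-1\right)\le d\left(2^\lambda\big[e^{\lambda t_0}+\P(H>t_0)E(t)\big]-1\right).
\end{equation}
By the standing assumption the laws of $H$ are tight on $A$. Choose $t_0$ with $d\,\P(H>t_0)\le1/20$, and then $\lambda\in(0,1]$ with $d(2^\lambda e^{\lambda t_0}-1)\le1/5$. If $E(t)$ were equal to $2$, the right side would be at most $2/5<\ln2$. Since $E$ is continuous and $E(0)=1$, we conclude that $\E e^{\lambda H}\le2$.

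The inequality $2\min(H',H'')\le H'+H''$ then gives $\ln\E e^{2\lambda H}\le d\,4^\lambda(\E e^{\lambda H})^2$. Repeating this step bounds every exponential moment.

\subsection{Continuity}

Let $F$ in (\ref{eq_U}) be bounded and continuous. Given $l$ and the constraints, the integrand is continuous in the inputs on $\{Z>0\}$, and bounded on $\{Z\ge\ve\}$. The conditional mean of $\hZ/Z$ given the constraints and the messages $\eta^{bj}$ is one. The set $\{Z<\ve\}$ therefore contributes at most $\sup|F|\,\P(Z<\ve)$. This tends to zero with $\ve$ uniformly on $A$, by tightness of $l$ and $H$. Hence $Ux$ is weakly continuous in $(\alpha,x)$. The map $S_\theta$ is clearly continuous, and so is $T_\theta$.

\end{document}
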